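# Termwise ε-Optimality for Control-Approximation Problems with Gauges: A Scale-Free Reduction to Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multifacility location problem a weighted sum of powers of distances is minimized. If the terms have very different magnitudes, a small error in the sum says nothing about the small terms.

This work treats the finite-dimensional control-approximation problem with gauges, arbitrary exponents at least one, linear restrictions and finite infimum. A primal-dual pair is computed which is exactly optimal after each gauge has been changed by a factor of at most $1+\varepsilon$. The gauges and their duals are given by evaluation routines and lie within a factor $\rho$ of the Euclidean norm.

The number of linear programs solved, and of further real operations including exp and log, is polynomial in the dimensions, $\log\rho$ and $\log(1/\varepsilon)$. It does not depend on the weights, given points, exponents, control operators or restrictions.

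The same bound holds for the total work if the control operators and restrictions have at most two nonzero entries per row. For general integer matrices it holds with an additional polynomial dependence on their encoding length.

**Keywords:** location problem, control-approximation problem, gauge, duality, backward error, strongly polynomial reduction

**AMS subject classification:** Primary 90C25, 90B85, secondary 49N15, 90C60, 68Q25.

## 1. Introduction

The subject of this paper is the work needed to satisfy the optimality conditions of location and control-approximation problems. For given points $a_1,\dots,a_m$, the classical multifacility problem asks for new points $x_1,\dots,x_n$ with

$$\sum_{i,j}\lambda_{ij}\|x_j-a_i\|+\sum_{l<j}\tilde\lambda_{lj}\|x_l-x_j\|\to\min. \tag{1.1}$$

Its vectorial version asks for efficient points with respect to all these distances. Wanka and Krallert [17] replaced the norms by powers of gauges and added control operators and restrictions. They proved strong duality and derived optimality conditions, with one Kolmogorov-type condition for each distance.

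An approximation of the optimal value does not give these conditions, even approximately. A facility with light weights, or a cluster of small diameter, can be placed wrongly without a visible effect on (1.1). The accuracy needed to see such a term depends on the data and is not known in advance.

Here each Kolmogorov condition is required to hold with error $\varepsilon$ relative to its own term, and all linear conditions are required exactly. Such a pair solves exactly a problem with slightly changed gauges (Theorem 1). In finite dimensions, and under the assumptions of section 2, it can be found with a number of linear programs that does not depend on the numerical data (Theorem 2). For two classes, both containing (1.1), these linear programs can also be solved with work independent of the weights, points and exponents (Theorem 3).

Section 2 fixes the problem and the model of computation. Section 3 treats gauges, and section 4 the dual problem. Section 5 examines one order of magnitude, and section 6 shows how the relevant order of magnitude is found. The complexity assertions are proved in section 7, and section 8 summarizes them.

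Operation counts independent of costs and right-hand sides go back to Tardos [14] for linear programs, and to Vavasis and Ye [15] for real data. Dadush, Koh, Natura, Olver and Végh [3] removed the dependence on the matrix when it has two nonzero entries per row or column. For general matrices this is Smale's ninth problem [12]. Quadratic objectives were treated by Granot and Skorin-Kapov [4], by Végh [16] for flows, and recently by Cui, Li and Miao [2], who extend Tardos's theorem to separable convex quadratics.

For higher degrees Hochbaum [6] showed that rational operations cannot give a strongly polynomial approximation of the solution. The general framework in [16] assumes oracles for nonlinear systems of equations. The methods in [7, 18, 19] control an absolute error of the solution or an error of the objective value. For exponent one and Euclidean norms, termwise accuracy follows from the polyhedral approximation of Ben-Tal and Nemirovski [1]. But no single polyhedral function approximates a power with exponent above one at all scales. I know of no earlier data-independent bound for termwise accuracy with general exponents and gauges.

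Several ideas are borrowed. The notion of accuracy is a componentwise backward error in the spirit of Oettli and Prager [10]. Terms are settled one after another as in [14], and replaced by piecewise linear functions as in [7]. Section 6 adapts Megiddo's parametric search [8]. Its counting lemma uses a pigeonhole argument of Strassen [13] and is a multiplicative analogue of a lemma of Goemans (see [11]).

Finally, some notation. The scalar product is $\langle\cdot,\cdot\rangle$, the Fenchel conjugate of a function $f$ is $f^*$, logarithms are natural, and $0^0=1$. For $r\ge0$ put

$$h_\theta(r)=\theta r^{1/\theta}\quad(0<\theta\le1),\qquad h_0(r)=\begin{cases}0,&r\le1,\\ \infty,&r>1.\end{cases}$$

For all $\theta\in[0,1]$ and $E>0$,

$$h_\theta(E^\theta r)=Eh_\theta(r),\qquad h_\theta(r)\ge r-(1-\theta). \tag{1.2}$$

## 2. The control-approximation problem

All spaces are finite-dimensional. The problem is

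$$S(x)=\langle l,x\rangle+\sum_e h_{\theta_e}\big(\lambda_e\gamma_e(B_ex-a_e)\big)\to\inf,\qquad Cx\le c. \tag{P}$$

The data are as follows:

- $e$ runs through a finite set, $\lambda_e>0$ is a weight, and $\theta_e\in[0,1]$.
- $B_e$ and $C$ are real matrices, and $a_e,l,c$ are real vectors. The $B_e$ together form a matrix $B$.
- $\gamma_e$ is a gauge, that is, a nonnegative sublinear function, and an integer $\rho\ge1$ is given with

$$\rho^{-1}\|z\|_2\le\gamma_e(z)\le\rho\|z\|_2. \tag{2.1}$$

The exponent of term $e$ is $\alpha_e=1/\theta_e$. The factor $\theta_e$ in $h_{\theta_e}$ can be absorbed into the weight. A term with $\theta_e=0$ restricts $B_ex$ to a convex body. The size of (P) is the number $N=\dim x+\dim c+2\sum_e\dim a_e$.

The finite-dimensional problem of [17] has this form when its gauges satisfy (2.1), its cones are polyhedral and its state sets are polyhedra or convex bodies. One collects all state, control and auxiliary variables in $x$. Polyhedral gauges that violate (2.1) are covered by Remark 2.

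An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or an evaluation of $\exp$, $\log$, some $\gamma_e$ or its dual gauge. A *call* returns optimal primal and dual solutions of a solvable problem

$$\langle l',x\rangle+\sum_i\psi_i\big((Bx)_i\big)\to\min,\qquad Cx\le c. \tag{LP}$$

Here $l'\in\{l,0\}$, and the $\psi_i:\mathbb R\to\mathbb R\cup\{\infty\}$ are polyhedral convex functions with $O(N)$ pieces. With one variable for each piece, (LP) is a linear program. The slopes enter only its costs, and the breakpoints only its right-hand side.

An accuracy $\varepsilon\in(0,1]$ is fixed. *Polynomial* always means bounded by a universal polynomial in $N$, $\log\rho$ and $\log(1/\varepsilon)$. The *work* is the number of operations and calls.

## 3. Gauges

Let $\gamma$ satisfy (2.1). The dual gauge $\gamma^*(y)=\max\{\langle y,z\rangle:\gamma(z)\le1\}$ satisfies (2.1) too, and $\langle y,z\rangle\le\gamma(z)\gamma^*(y)$. The conjugate of $f=h_\theta\circ\gamma$ is $f^*=h_{1-\theta}\circ\gamma^*$. From (1.2),

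$$f(p)+f^*(q)\le2\quad\Longrightarrow\quad\|p\|_2,\ \|q\|_2\le3\rho. \tag{3.1}$$

A pair $(z,y)$ is called *$\varepsilon$-matched* for $(\gamma,\theta)$ if $Z=\langle y,z\rangle\ge0$ and

$$\gamma(z)\le(1+\varepsilon)Z^\theta,\qquad\gamma^*(y)\le(1+\varepsilon)Z^{1-\theta}. \tag{3.2}$$

This property is invariant under $(z,y)\mapsto(E^\theta z,E^{1-\theta}y)$. A $0$-matched pair satisfies $f(z)+f^*(y)\le\theta Z+(1-\theta)Z=Z$, so it gives equality in Young's inequality.

**Lemma 1.** *An $\varepsilon$-matched pair is $0$-matched for a gauge $\tilde\gamma$ with $(1+\varepsilon)^{-1}\gamma\le\tilde\gamma\le(1+\varepsilon)\gamma$. In dimension one, $\tilde\gamma$ can be chosen as a multiple of $\gamma$.*

**Proof of Lemma 1.** For $Z=0$ take $\gamma/(1+\varepsilon)$ if $\theta=0$, and $(1+\varepsilon)\gamma$ otherwise.

For $Z>0$ the invariance allows us to assume $Z=1$. Let $G$ be the unit ball of $\gamma$, and let $\tilde G$ be the convex hull of $(1+\varepsilon)^{-1}G$ and $z$. By (3.2), $\tilde G\subset(1+\varepsilon)G$ and $\langle y,\cdot\rangle\le1$ on $\tilde G$. So the gauge of $\tilde G$ is suitable. In dimension one $\gamma(z)\gamma^*(y)=1$, and $\gamma/\gamma(z)$ is suitable. ∎

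**Lemma 2.** *Put $r=\varepsilon/(50N\rho)$. Suppose that*

$$f(p)+f^*(q)\le2,\qquad Z:=\langle p,q\rangle\ge\tfrac1{2N},\qquad f(p)+f^*(q)-Z\le r^2.$$

*Then every pair $(p',q')$ with $\|p'-p\|_2\le r$ and $\|q'-q\|_2\le r$ is $\varepsilon$-matched.*

**Proof of Lemma 2.** Let $u=\gamma(p)/Z^\theta$ and $v=\gamma^*(q)/Z^{1-\theta}$. Then $uv\ge1$, and (1.2) gives

$$u+v-2\le h_\theta(u)+h_{1-\theta}(v)-1\le2Nr^2\le1.$$

Hence $u\le3$ and $(u-1)^2\le u(u+v-2)\le6Nr^2$, so $u\le1+3Nr$. Since $Z^\theta\ge1/(2N)$,

$$\gamma(p')\le\gamma(p)+\rho r\le(1+0.1\varepsilon)Z^\theta.$$

In the same way $\gamma^*(q')\le(1+0.1\varepsilon)Z^{1-\theta}$. By (3.1), $\langle p',q'\rangle\ge Z-7\rho r\ge(1-0.28\varepsilon)Z$. Now (3.2) follows from $1+0.1\varepsilon\le(1+\varepsilon)(1-0.28\varepsilon)$. ∎

## 4. The dual problem

The Fenchel dual of (P) is

$$R(y,w)=-\langle c,w\rangle-\sum_e\Big(\langle y_e,a_e\rangle+h_{1-\theta_e}\big(\gamma_e^*(y_e)/\lambda_e\big)\Big)\to\sup \tag{P*}$$

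under the restrictions

$$w\ge0,\qquad l+\sum_eB_e^Ty_e+C^Tw=0. \tag{4.1}$$

A triple $(x,y,w)$ is a *termwise $\varepsilon$-solution* if

(i) $Cx\le c$, (4.1) and $\langle w,c-Cx\rangle=0$ hold exactly;

(ii) for every $e$, the pair $(B_ex-a_e,\,y_e)$ is $\varepsilon$-matched for $(\lambda_e\gamma_e,\theta_e)$.

For $\varepsilon=0$ these conditions correspond to the optimality conditions (5.12) of [17].

**Theorem 1.** *A termwise $\varepsilon$-solution consists of exact optimal solutions of (P) and (P\*) for gauges $\tilde\gamma_e$ with $(1+\varepsilon)^{-1}\gamma_e\le\tilde\gamma_e\le(1+\varepsilon)\gamma_e$. All other data are unchanged. For a one-dimensional gauge it suffices to change the weight.*

**Proof of Theorem 1.** Under (4.1), the difference $S(x)-R(y,w)$ is the sum of $\langle w,c-Cx\rangle$ and the defects in Young's inequality for the single terms. It is therefore nonnegative for feasible points. For the gauges from Lemma 1 it vanishes. ∎

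**Remark 1.** Let $l=0$ and all $\alpha_e\le\alpha<\infty$. Compare $x$ with any feasible $x'$, and add up only the terms with $B_ex\ne B_ex'$. By Theorem 1, their sum at $x$ is at most $(1+\varepsilon)^{2\alpha}$ times their sum at $x'$. Thus every group of facilities is almost optimally placed relative to its own cost.

**Remark 2.** A polyhedral gauge, possibly vanishing at nonzero vectors, can be replaced by a new variable $t$ with gauge $|t|$ and the linear restrictions $t\ge\gamma_e(B_ex-a_e)$. Then only its weight changes in Theorem 1. If all gauges are polyhedral, $l=0$ and all $\theta_e>0$, the point $x$ is therefore exactly efficient for the vector of distances.

From now on $\inf(\mathrm P)$ is assumed finite. Then (P\*) has a feasible point with finite value. Indeed, the vectors $C^Tw+\sum B_e^Ty_e$ with $w\ge0$, and with $\gamma_e^*(y_e)\le\lambda_e$ whenever $\theta_e=1$, form the sum of a polyhedral cone and a compact convex set. If $-l$ were outside this set, separation would give a direction $x'$ with

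$$Cx'\le0,\qquad B_ex'=0\ \ (\theta_e<1),\qquad\langle l,x'\rangle+\sum_{\theta_e=1}\lambda_e\gamma_e(B_ex')<0.$$

Along this direction $S$ would tend to $-\infty$.

A symmetric form of the two problems is convenient. Let $L\subset\mathbb R^N$ be the subspace of all vectors

$$z=\big(x,\ Cx,\ a',\ (\lambda_e(B_ex-a_e'))_e\big),$$

where $x$ and $a'$ are free. Then (P) reads

$$\Phi(z)+\sum_{e\in U}f_e(z_e)\to\inf,\quad z\in L,\qquad\Phi(z)=\sum_{i\in J}\varphi_i(z_i),\quad f_e=h_{\theta_e}\circ\gamma_e. \tag{4.2}$$

Here $U$ is the set of blocks $e$, and $J$ is the set of remaining coordinates. The polyhedral functions $\varphi_i$ express $\langle l,x\rangle$, $Cx\le c$ and $a'=a$. For $z\in L$ and $y\in L^\perp$ put $\Phi^*(y)=\sum_{i\in J}\varphi_i^*(y_i)$ and

$$\Gamma(z,y)=\sum_{i\in J}\big(\varphi_i(z_i)+\varphi_i^*(y_i)-z_iy_i\big)=\Phi(z)+\Phi^*(y)+\sum_{e\in U}\langle z_e,y_e\rangle\ \ge0. \tag{4.3}$$

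Suppose $\Gamma(z,y)=0$ and every $(z_e,y_e)$ is $\varepsilon$-matched for $(\gamma_e,\theta_e)$. This gives a termwise $\varepsilon$-solution. Its dual vectors are the $\lambda_ey_e$, and $w$ is the part of $y$ belonging to $Cx$.

The algorithm will move blocks from $U$ into $J$. Sections 5 and 6 therefore concern any problem (4.2) in which $U\neq\emptyset$, each $\varphi_i$ has $O(N)$ pieces, and $\Gamma$ is finite at some pair.

## 5. Scalings and states

A *scaling* is a vector $\xi=(\log E,(\log t_e)_{e\in U})$. It assigns to $z$ and $y$ the normalized blocks

$$\hat z=(z_e/t_e)_{e\in U},\qquad\hat y=(t_ey_e/E)_{e\in U}.$$

Put $\boldsymbol\theta=(1,(\theta_e)_{e\in U})$. The scaling $s\boldsymbol\theta$ has $E=e^s$ and $t_e=E^{\theta_e}$. By (1.2) it is adapted to terms of size $E$. Further put

$$K=3\rho+2,\qquad H(p,q)=\sum_{e\in U}\big(f_e(p_e)+f_e^*(q_e)\big).$$

For $\delta\le1$, a *$\delta$-state at $\xi$* is a tuple $(z,y,p,q)$ with $z\in L$, $y\in L^\perp$, $\langle p,q\rangle\le1$ and

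$$\frac{\Gamma(z,y)}E+\big(H(p,q)-\langle p,q\rangle\big)+\|\hat z-p\|_1+\|\hat y-q\|_1\le\delta. \tag{5.1}$$

It is *active* if $\langle p,q\rangle\ge1/2$. Every state has $H(p,q)\le2$. By (3.1), the entries of $p,q$ are at most $K-2$ in absolute value, and those of $\hat z,\hat y$ are at most $K-1$.

**Lemma 3.** *(a) For $\delta\le1/2$, a $\delta$-state at $\xi$ is a $2\delta$-state at every $\xi'$ with $\|\xi'-\xi\|_\infty\le\delta/(9NK)$.*

*(b) For $s'\le s$, a $\delta$-state at $s'\boldsymbol\theta$ gives a $\delta$-state at $s\boldsymbol\theta$ with the same $z$ and $y$.*

*(c) Two $\delta$-states at the same scaling satisfy $\Gamma(z,y')+\Gamma(z',y)\le4K\delta E$.*

**Proof of Lemma 3.** (a) Let $\tau=\delta/(9NK)$. The number $1/E$ and the entries of $\hat z,\hat y$ change by a relative amount of at most $3\tau$. The left side of (5.1) grows by at most $3\tau(\delta+2NK)\le\delta$.

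(b) With $\kappa=e^{s'-s}\le1$, replace $(p_e,q_e)$ by $(\kappa^{\theta_e}p_e,\kappa^{1-\theta_e}q_e)$. By (1.2), no summand of (5.1) increases.

(c) By (4.3),

$$\Gamma(z,y')+\Gamma(z',y)=\Gamma(z,y)+\Gamma(z',y')-E\langle\hat z-\hat z',\hat y-\hat y'\rangle.$$

The last scalar product differs from $\langle p-p',q-q'\rangle$ by at most $2K$ times the sum of the four $\ell_1$-distances in the two inequalities (5.1). Young's inequality gives

$$-\langle p-p',q-q'\rangle\le H(p,q)-\langle p,q\rangle+H(p',q')-\langle p',q'\rangle.$$

Adding these estimates proves (c). ∎

States can be found by convex minimization. Let $Q$ be the set of $z\in L$ with $\Phi(z)<\infty$ and $\|\hat z\|_\infty\le K$. If $Q\ne\emptyset$, define

$$V(p)=\min_{z\in Q}\Big(\frac{\Phi(z)}E+K\|\hat z-p\|_1\Big),$$

$$D(q)=\min_{z\in Q}\Big(\frac{\Phi(z)}E+\langle q,\hat z\rangle\Big)=\max_{y\in L^\perp}\Big(-\frac{\Phi^*(y)}E-K\|\hat y-q\|_1\Big).$$

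The last equality is linear programming duality. Both values are finite because $\Phi^*$ is finite somewhere on $L^\perp$, and each costs one call. The functions $V$ and $-D$ are convex and $K$-Lipschitz for $\|\cdot\|_1$. Comparison with $\min_Q\Phi/E$ gives

$$|V(p)-D(q)|\le K(\|p\|_1+\|q\|_1+NK). \tag{5.2}$$

Put $G(p,q)=V(p)-D(q)+H(p,q)$, and put $G\equiv\infty$ if $Q=\emptyset$. The function $G$ is convex.

**Lemma 4.** *(a) A $\delta$-state satisfies $G(p,q)\le2K\delta$.*

*(b) If $\|q\|_\infty\le K$, then $H(p,q)-\langle p,q\rangle\le G(p,q)$. If moreover $G(p,q)\le\delta\le1$ and $\langle p,q\rangle\le1$, then any optimal $z$ for $V(p)$ and optimal $y$ for $D(q)$ complete $(p,q)$ to a $\delta$-state.*

*(c) If $Q\ne\emptyset$, then $G$ has a zero with $\|q\|_\infty\le K$ and $H(p,q)\le N^2K^4$.*

**Proof of Lemma 4.** By (4.3), $G(p,q)$ is the minimum over $z\in Q$ and $y\in L^\perp$ of

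$$\frac{\Gamma(z,y)}E+\big(H(p,q)-\langle p,q\rangle\big)+\big(K\|\hat z-p\|_1+\langle p-\hat z,q\rangle\big)+\big(K\|\hat y-q\|_1+\langle\hat z,q-\hat y\rangle\big).$$

This gives (a).

For $\|q\|_\infty\le K$ all four summands are nonnegative, which gives the first assertion of (b). Under the further assumptions $H(p,q)\le2$, so $\|p\|_\infty,\|q\|_\infty\le K-2$. The third summand is then at least $\|\hat z-p\|_1$. Hence $\|\hat z\|_\infty\le K-1$, and the fourth summand is at least $\|\hat y-q\|_1$. This proves (5.1).

For (c), the function $f=\sum_{e\in U}f_e$ is closed and coercive, with $f(0)=0$. The function $V$ attains its minimum at a point with entries in $[-K,K]$. So $V+f$ has a minimizer $p$, and $f(p)\le V(0)-\min V\le NK^2$. By (1.2) and (2.1), $\|p\|_\infty\le NK^3$.

Choose $q\in\partial f(p)$ with $-q\in\partial V(p)$. Then $\|q\|_\infty\le K$ and $H(p,q)=\langle p,q\rangle\le N^2K^4$. Because $\|q\|_\infty\le K$,

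$$D(q)=\min_{p'}\big(V(p')+\langle q,p'\rangle\big)=V(p)+\langle q,p\rangle.$$

Thus $G(p,q)=0$. ∎

Let $\delta_0\le1/(4K)$ be a power of two with polynomial $\log(1/\delta_0)$. Its value is fixed in section 7.

The following result of Grötschel, Lovász and Schrijver is used [5, Theorem 4.3.13]. Let a convex body be given by a weak membership oracle and known inner and outer balls. Let a convex function on the whole space be given by an oracle for rational approximations of its values. Then weak minimization over the body is possible in oracle-polynomial time on a Turing machine. For a Lipschitz function, a slight contraction towards the centre turns the output into an almost optimal rational point of the body.

This is applied to the function $V(p)-D(q)+v$ on the bodies

$$\mathcal K_T=\{(p,q,v):H(p,q)\le v\le T,\ \|q\|_\infty\le K\},\qquad T\in\{1,N^2K^4\}.$$

They contain the ball of radius $1/(8N\rho)$ around $(0,0,1/2)$, and all their coordinates are bounded by $K(T+1)$. The required approximations of function values are obtained from two calls, followed by bisection in the range (5.2). So a rational point of $\mathcal K_T$ with value within $\delta_0$ of the minimum is found with polynomial work. All queried points and all thresholds in the bisections are rational and have polynomial encoding length.

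A scaling is called *low* if $G(p,q)>\delta_0$ whenever $H(p,q)\le1$. It is called *high* if there is a *witness* $(p,q)$ with $H(p,q)\le1$ and $G(p,q)\le2\delta_0$. A scaling may be both low and high, and no monotonicity is assumed. By Lemma 4(b), a witness gives a $2\delta_0$-state.

**Lemma 5.** *Let $\delta_0\le\delta\le1/(2K)$. From a $\delta$-state at a low scaling, an active $2K\delta$-state at this scaling can be computed with polynomial work.*

**Proof of Lemma 5.** Assume that the given state is not active. By Lemma 4(c), minimization on $\mathcal K_{N^2K^4}$ gives $(p',q')$ with $\|q'\|_\infty\le K$ and $G(p',q')\le\delta_0$. The scaling is low, so $H(p',q')>1$. Lemma 4(b) then gives $\langle p',q'\rangle>1/2$.

Solving a quadratic equation yields a point with scalar product $1/2$ on the segment from $(p,q)$ to $(p',q')$. At this point $G\le2K\delta$, by convexity and Lemma 4(a). Apply Lemma 4(b). ∎

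Let $\omega$ be the vector of real data describing $L$ and the $\varphi_i$. It has polynomial length. A *$\beta$-polynomial* has integer coefficients, degree at most $\beta$, and sum of absolute values of its coefficients at most $2^\beta$. A *$\beta$-sum* is a function

$$\xi\mapsto\sum_{\mu\in\mathcal M}P_\mu(\omega)\,e^{\langle\mu,\xi\rangle}$$

with $\beta$-polynomials $P_\mu$. Here $\mathcal M$ consists of the exponent vectors of the monomials $1$, $t_e$, $E/t_e$ and $t_eE/t_{e'}$ for $e,e'\in U$. These vectors have entries in $\{-1,0,1\}$, and their number $M$ is at most $(N+1)^2$.

**Lemma 6.** *There are a polynomial bound $\beta$ and a test with polynomial work as follows. For a scaling $\xi$, the test gives a correct answer "low" or "high", the latter with a witness, and a list of $\beta$-sums. The answer and the witness remain correct at every scaling where all listed sums have the same signs as at $\xi$.*

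*For the answer "high", the test also gives $2\delta_0$-states at all these scalings. In them $z$ is an affine function of $(t_e)$, and $y$ is an affine function of $(E/t_e)$.*

**Proof of Lemma 6.** One call decides whether $Q$ is empty. It minimizes the total violation of the bounds $|z_i|\le Kt_e$ over $z\in L$ with $\Phi(z)<\infty$. If $Q=\emptyset$, answer "low". Otherwise minimize on $\mathcal K_1$ and evaluate the resulting point. Answer "high" if its value is at most $2\delta_0$, and "low" otherwise. The answer is correct.

Write every call in standard form in the unnormalized variables, with the objectives for $V$ and $D$ multiplied by $E$. The matrix does not depend on $\xi$. The right-hand side is affine in $(t_e)$, and the costs are affine in $(E/t_e)$. All coefficients are formed from $\omega$ and rational numbers of polynomial length.

From optimal primal and dual solutions, an optimal basis can be found with a number of arithmetic operations polynomial in the dimensions [9]. Apply Cramer's rule and clear denominators. Then the primal and dual feasibility conditions of the basis become sign conditions on $\beta$-sums, with a polynomial bound $\beta$. The same holds for the comparison of the total violation with zero, and for every comparison of $V(p)-D(q)$ with a rational threshold. List all these sums.

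At a scaling with the same signs, the same bases are optimal and all comparisons have the same outcomes. The body $\mathcal K_1$ does not depend on $\xi$. So the recorded run is also a correct run for that scaling. The basic solutions of the last two calls give the affine functions $z$ and $y$. ∎

## 6. The search for the scale

Ordinary bisection between a low and a high scaling takes a number of steps that depends on the data. The next lemma removes this dependence.

**Lemma 7.** *Let $P_i,Q_i$ $(1\le i\le k)$ be $\beta$-polynomials in $\nu$ variables that do not vanish at $\omega\in\mathbb R^\nu$. Put $\ell_i=\big|\log|P_i(\omega)/Q_i(\omega)|\big|$. If $\ell_i\ge3\ell_{i+1}$ for $i<k$ and $\ell_k\ge2k$, then*

$$2^k\le(k\beta+k+2)(k\beta+1)^\nu. \tag{6.1}$$

**Proof of Lemma 7.** For $I\subset\{1,\dots,k\}$ put $T_I=\prod_{i\in I}P_i\prod_{i\notin I}Q_i$. There are $2^{2^k}$ families of such sets $I$. The sum of the $T_I$ over a family has degree at most $k\beta$ and integer coefficients of absolute value at most $2^{k\beta+k}$.

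If (6.1) fails, two different families have the same sum. Subtraction and division by $\prod Q_i(\omega)$ give a nontrivial relation

$$\sum_I c_I\prod_{i\in I}\frac{P_i(\omega)}{Q_i(\omega)}=0,\qquad c_I\in\{-1,0,1\}.$$

Take two different sets, and let $i$ be the least index belonging to exactly one of them. The logarithms of the absolute values of their products differ by at least $\ell_i-\sum_{j>i}\ell_j\ge\ell_i/2\ge k$. So the largest term of the relation exceeds each of the fewer than $2^k$ others by a factor of at least $e^k$. This is a contradiction. ∎

Inequality (6.1) fails for some $k=O(\nu\log(2\nu\beta))$, and this $k$ does not depend on $\omega$.

**Lemma 8.** *Let $\tau=\delta_0/(9NK)$ and $s_0\in\mathbb R$. Starting with a test at $s_0\boldsymbol\theta$, one obtains with polynomial work one of the following:*

*(A) a number $s$, a low scaling and a high scaling with witness, both within $\tau/2$ of $s\boldsymbol\theta$ in the maximum norm;*

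*(B) a test with answer "high" whose sums keep their signs at $s\boldsymbol\theta$ for all sufficiently small $s$;*

*(C) the assertion that $s\boldsymbol\theta$ is low for all sufficiently large $s$.*

*If the first answer is "high", then (C) does not occur and $s\le s_0$ in (A).*

**Proof of Lemma 8.** *Step 1: pushing an answer.* Consider a line $\xi(s)=\xi^0+s\vartheta$ on which the slopes $\langle\mu,\vartheta\rangle$, $\mu\in\mathcal M$, are not all equal. Let $g$ be the least positive difference of two slopes, and put $\Delta=(\log M)/g$.

After equal slopes are collected, a listed sum has the form $\sum_\sigma c_\sigma e^{\sigma s}$. Two nonzero terms have equal absolute value at

$$\zeta=\frac{\log|c_\sigma/c_{\sigma'}|}{\sigma'-\sigma}.$$

Call $\zeta$ a *corner of type* $\{\sigma,\sigma'\}$. On an interval at distance at least $\Delta$ from all corners, each sum either vanishes identically or has one fixed term that is at least $M$ times every other in absolute value. So all signs are constant there.

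After a test at $s$, let $\zeta$ be its least corner greater than $s-\Delta$. By Lemma 6 the answer is correct on $[s,\max(s,\zeta-\Delta)]$. The right end of this interval is within $\Delta$ of $\zeta$. If there is no such corner, the signs are constant on $[s,\infty)$. This is called pushing the answer to the right. Pushing to the left is symmetric.

*Step 2: no long chains.* Append the $M$ numbers $e^{\langle\mu,\xi^0\rangle}$ to $\omega$. A product of two coefficients $c_\sigma$ is then the value of a $\beta'$-polynomial, with $\beta'$ polynomially bounded. Choose a polynomially bounded $k$ that violates (6.1) for these parameters, and put $\Lambda=(20\log M+5k)/g$.

There are no points $u_0,\dots,u_{3k}$, each within $\Delta$ of a corner of one common type, such that

$$|u_i-u_0|\ge2|u_{i+1}-u_0|\quad(1\le i<3k),\qquad|u_{3k}-u_0|\ge\Lambda/2. \tag{6.2}$$

Here the corners $\zeta_i$ may come from different tests on the line. Indeed, $2\Delta\le|u_i-u_0|/5$ for $i\ge1$. Hence the numbers

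$$\ell_i=|\sigma'-\sigma|\,|\zeta_{3i}-\zeta_0|,\qquad1\le i\le k,$$

would satisfy $\ell_i\ge3\ell_{i+1}$ and $\ell_k\ge2k$. They have the form required in Lemma 7, which contradicts the choice of $k$.

*Step 3: a first interval.* Use the line $s\boldsymbol\theta$. Suppose the first answer is "high", and put $s_+=s_0$. Test at

$$s=s_0-\max\big(\Lambda,\,2(s_0-s_+)\big).$$

If the answer is "low", put $s_-=s$ and go to Step 4. Otherwise push it to the left, let $s_+$ be the point reached, and repeat. An unbounded push gives (B).

The distances $s_0-s_+$ at least double. Take the points $s_+$ that belong to one type, call the first of them $u_0$, and number the others backwards. If there were $3k+1$ of them, they would satisfy (6.2). So there are $O(M^2k)$ repetitions.

If the first answer is "low", proceed in the same way to the right. An unbounded push then gives (C). In all remaining cases one has an interval $[s_-,s_+]$ with a low left end and a high right end.

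*Step 4: bisection.* While $s_+-s_->\Lambda$, test the midpoint. Push an answer "low" to the right to get the new $s_-$. Push an answer "high" to the left to get the new $s_+$. A push that reaches the opposite end stops there and ends the loop.

Consider the successive values $u_1<u_2<\cdots$ of $s_-$ that belong to one type, and call the last of them $u_0$. Every move of $s_-$ covers at least half of the current interval, and this interval contains $u_0$. Therefore $u_0-u_{i+1}\le(u_0-u_i)/2$ and $u_0-u_i\ge\Lambda/2$. The same holds symmetrically for $s_+$. By Step 2 the loop ends after $O(M^2k)$ tests.

*Step 5: nearly equal slopes.* The length $\Lambda$ may still be large, because $g$ may be small. Put $d=|U|+1$ and $\tau'=\tau/(6d)$. Since $g\Lambda$ is polynomially bounded, polynomially many ordinary bisections give

$$(2d)^d\,g\,(s_+-s_-)\le\tau'.$$

Choose a maximal independent family among the differences $\mu-\mu'$ orthogonal to $\vartheta$. Add a difference whose scalar product with $\vartheta$ is $g$. It is independent of the others. By Cramer's rule there is a vector $\vartheta'$ orthogonal to the enlarged family with $\|\vartheta'-\vartheta\|_\infty\le(2d)^dg$.

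Replace the line by the one with direction $\vartheta'$ and the same value at $s_-$. On $[s_-,s_+]$ it moves by at most $\tau'$. Keep the low and high scalings already attached to the two ends. Repeat Steps 4 and 5 until all slopes are equal.

The rank of the family increases each time, so there are at most $d$ rounds. All lines therefore stay within $d\tau'$ of $s\boldsymbol\theta$ on the current interval. In the end the monomials $1$ and $E$ have the same slope. The first coordinate of $\xi(s)$ is then constant and within $d\tau'$ of $s$, so $s_+-s_-\le2d\tau'$. The scalings attached to both ends are within $3d\tau'=\tau/2$ of $s_-\boldsymbol\theta$. This is (A). ∎

## 7. Complexity assertions

The main result can now be proved.

**Theorem 2.** *Let (P) be as in section 2, with finite infimum, and let $0<\varepsilon\le1$. A termwise $\varepsilon$-solution can be computed with a number of operations and calls of (LP) that is polynomial in $N$, $\log\rho$ and $\log(1/\varepsilon)$. The bound is independent of $\lambda_e$, $\theta_e$, $a_e$, $B_e$, $l$, $C$ and $c$.*

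**Proof of Theorem 2.** With $r$ from Lemma 2 put

$$\eta=\frac r{2N^2},\qquad\delta=\frac{\eta^2}{16K}.$$

Let $\delta_0$ be the largest power of two with $2\delta_0(8K)^N\le\delta$, and write $\epsilon_j=2\delta_0(8K)^j$.

The algorithm works in stages on the form (4.2). Each stage either ends the algorithm or moves one block from $U$ into $J$. Stage $j>1$ receives an $\epsilon_{j-1}$-state at a scaling $s_{j-1}\boldsymbol\theta$.

*Finding an active state.* Let $U\ne\emptyset$. In stage 1 apply Lemma 8 with $s_0=0$. By section 4 there are $z$ and $y$ with finite primal and dual values. For $(p,q)=(\hat z,\hat y)$ at $s\boldsymbol\theta$, both $H(p,q)$ and the left side of (5.1) tend to zero as $s\to\infty$. So Lemma 4(a) excludes (C).

In stage $j>1$, test at $s_{j-1}\boldsymbol\theta$. If the answer is "low", apply Lemma 5 to the received state and put $s_j=s_{j-1}$. If it is "high", apply Lemma 8 starting from $s_{j-1}$.

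In case (A) put $s_j=s$. The witness gives a $2\delta_0$-state. Carry it to the low scaling by Lemma 3(a), make it active by Lemma 5, and carry it to $s_j\boldsymbol\theta$ by Lemma 3(a).

Thus, unless (B) occurs, stage $j$ has an active $\epsilon_j$-state $(z^\circ,y^\circ,p,q)$ at $s_j\boldsymbol\theta$. Moreover $s_1\ge s_2\ge\cdots$.

*Freezing a block.* Choose $e\in U$ with $\langle p_e,q_e\rangle\ge1/(2N)$. Put $E=e^{s_j}$ and $t=E^{\theta_e}$. Let $\psi$ interpolate $u^2/2$ linearly between the nodes $0,\pm\eta,\dots,\pm(N+1)\eta$, and let $\psi=\infty$ outside their range. Delete $f_e$, and move each coordinate $i$ of the block into $J$ with

$$\varphi_i(z_i)=y_i^\circ z_i+E\,\psi\big((z_i-z_i^\circ)/t\big).$$

In terms of the deviations

$$u=(z_i-z_i^\circ)/t,\qquad v=t(y_i-y_i^\circ)/E, \tag{7.1}$$

this coordinate contributes $E\big(\psi(u)+\psi^*(v)-uv\big)$ to $\Gamma$. The contribution vanishes at $(z^\circ,y^\circ)$. After $(p_e,q_e)$ is omitted, the state is therefore an $\epsilon_j$-state for the new problem. It is passed to the next stage.

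*The last stage.* If $U=\emptyset$, one call gives a pair with $\Gamma(z,y)=0$. This linear program is solvable because the received state is primal and dual feasible.

If (B) occurs, Lemma 6 gives $2\delta_0$-states at $s\boldsymbol\theta$ for all small $s$. Their entries are affine in the numbers $e^{\theta_es}$ and $e^{(1-\theta_e)s}$. So they have a computable limit $(z,y)$ as $s\to-\infty$, and $\Gamma(z,y)=0$ by lower semicontinuity.

For $e\in U$ the limit has $z_e=0$ if $\theta_e>0$, and $y_e=0$ if $\theta_e<1$. By (5.1) it has $\gamma_e(z_e)\le1+\rho\delta$ if $\theta_e=0$, and $\gamma_e^*(y_e)\le1+\rho\delta$ if $\theta_e=1$. Since $\rho\delta\le\varepsilon$, the blocks left in $U$ are $\varepsilon$-matched.

In both cases $(z,y)$ is the output.

*The frozen blocks.* It remains to show that the later stages hardly move a frozen block. First,

$$\psi(u)+\psi^*(v)-uv\le\eta^2/4\ \text{ and }\ \min(|u|,|v|)\le N\eta\quad\Longrightarrow\quad|u-v|\le\eta. \tag{7.2}$$

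To see this, put $b=(N+1)\eta$ and note that $\psi(u)\ge u^2/2$. If $|v|\le b$, the node nearest to $v$ gives $\psi^*(v)\ge v^2/2-\eta^2/8$, so $(u-v)^2\le3\eta^2/4$. If $v>b$, then $|u|\le b-\eta$, and the node $b$ gives

$$\psi(u)+\psi^*(v)-uv\ge(b-u)\Big(v-\frac{b+u}2\Big)\ge\frac{\eta^2}2,$$

which is excluded. The case $v<-b$ is symmetric.

Let $(z,y)$ be the pair passed on by stage $j$, and let $(z',y')$ be the pair found in stage $j+1$. In case (B), take any of the states that converge to the output. By Lemma 3(b), both pairs belong to $\delta$-states at $s_j\boldsymbol\theta$ for the same problem. Lemma 3(c), which also holds for empty $U$, gives

$$\Gamma(z,y')+\Gamma(z',y)\le4K\delta e^{s_j}=\tfrac14\eta^2e^{s_j}.$$

Every coordinate frozen so far has $E\ge e^{s_j}$ in (7.1). Its mixed deviations $(u,v')$ and $(u',v)$ therefore satisfy the first hypothesis of (7.2). As long as $|u|,|v|\le N\eta$, it follows that

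$$\max(|u'|,|v'|)\le\max(|u|,|v|)+\eta.$$

The deviations start at zero, and at most $N$ stages follow. So the output has $|u|,|v|\le N\eta$ in every frozen coordinate.

Normalize a frozen block of the output by the scaling at which it was frozen. Both of its parts then have distance at most $\delta+N^2\eta\le r$ from the corresponding parts of the pair $(p_e,q_e)$ chosen at that time. That pair satisfies the assumptions of Lemma 2, since $\delta\le r^2$. By Lemma 2 and the invariance of (3.2), the block is $\varepsilon$-matched.

Finally, $\Gamma(z,y)=0$ implies that the summands of (4.3) belonging to the original coordinates vanish. The output is therefore a termwise $\varepsilon$-solution. There are at most $N+1$ stages, each with polynomial work. In every stage, the numbers created earlier are treated as entries of $\omega$, on whose values no bound depends. ∎

For two classes the calls can be carried out within the same kind of bound.

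**Theorem 3.** *Under the assumptions of Theorem 2, a termwise $\varepsilon$-solution can be computed by operations alone in the following cases.*

*(a) Every row of $B$ and $C$ has at most two nonzero entries, which may be arbitrary reals. Then the number of operations is polynomial in $N$, $\log\rho$ and $\log(1/\varepsilon)$.*

*(b) $B$ and $C$ are integer matrices with entries of absolute value at most $A$, where $A\ge2$. Then the number of operations is polynomial in $N$, $\log\rho$, $\log A$ and $\log(1/\varepsilon)$.*

**Proof of Theorem 3.** (a) The dual of (LP) is

$$\langle c,w\rangle+\sum_i\psi_i^*(y_i)\to\min,\qquad B^Ty+C^Tw=-l',\quad w\ge0.$$

Splitting the $\psi_i^*$ into their linear pieces repeats columns, up to sign, and adds bounds on variables. Every column keeps at most two nonzero entries. By [3], such a linear program and its dual are solved with a number of arithmetic operations polynomial in its dimensions.

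(b) In standard form, (LP) has an integer matrix with entries bounded by $A$, and real costs and right-hand sides. By [15], such a program and its dual are solved with a number of operations polynomial in its dimensions and $\log A$.

In both cases the assertion follows from Theorem 2. ∎

**Remark 3.** Case (a) contains (1.1) in every dimension, with an arbitrary gauge satisfying (2.1) and an arbitrary exponent for each distance. It also allows diagonal control operators. The gauges need not be separable, since the calls contain only functions of single coordinates.

**Remark 4.** Some non-rational operation is necessary. For $(\lambda|x|)^3/3-x\to\inf$, a termwise $1$-solution approximates $\lambda^{-3/2}$ within a constant factor. With boundedly many rational operations and comparisons, the output is one fixed rational function of $\lambda$ for all large $\lambda$. No rational function has this order of decay (compare [6]).

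## 8. Conclusions and summary

The optimality conditions of control-approximation problems with gauges were studied in finite dimensions, for problems with finite infimum and gauges satisfying (2.1). In the real-number model of section 2 the results are these:

1. A termwise $\varepsilon$-solution is an exact primal-dual solution for gauges changed by a factor of at most $1+\varepsilon$.
2. Such a solution is obtained from a number of linear programs and operations polynomial in $N$, $\log\rho$ and $\log(1/\varepsilon)$, whatever the other data are.
3. With two nonzero entries per row, and in particular for multifacility location, the total number of operations obeys such a bound. For integer matrices only their encoding length enters in addition.

Without gauge terms, a termwise solution is an exact solution of a linear program. So in this model the whole class (P) admits a polynomial operation count if and only if solvable linear programs do.

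The theorems bound the backward error. They make no assertion about the distance to an optimal point of the unchanged problem, or about bit complexity. The degrees of the polynomials have not been optimized.
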